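\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}[subsection]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{theoremA}{Theorem}
\renewcommand{\thetheoremA}{\Alph{theoremA}}
\numberwithin{equation}{section}

\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Fbb}{\mathbb{F}}
\newcommand{\Asf}{\mathsf{A}}
\newcommand{\Bsf}{\mathsf{B}}
\newcommand{\Esf}{\mathsf{E}}
\newcommand{\Gsf}{\mathsf{G}}
\newcommand{\Isf}{\mathsf{I}}
\newcommand{\Xsf}{\mathsf{X}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\aut}{Aut}

\begin{document}
\title{Shapes and Norms without Homogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Matveev proved that the shape function of a pair of random variables uniformly supported on an edge-transitive bipartite graph is the logarithm of a Lebesgue norm of the incidence matrix. We extend this identity, with an error term of optimal order, to all finite-valued pairs. If the joint entropy is at most $h$, where $h\geq2$, then the support has a partition such that the shape is within $O(\sqrt h)$ of the average $\log$-norm of the parts, for all exponents at once. For large $h$ we construct regular graphs on which every partition has error at least a constant times $\sqrt h$. For $k$-tuples we prove the upper bound $O_k(h^{k/(k+2)})$. For tuples uniformly supported on edge-transitive hypergraphs the identity is exact at all exponents, which answers a question of Matveev.
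\end{abstract}

\section{Shape function and incidence norms in the absence of symmetry}
\label{s:intro}
Let $X=(X_1,\dots,X_k)$, $k\geq2$, be a tuple of finite-valued random variables with joint entropy $H(X)$. Its \emph{shape function} is defined for $\alpha\in[0,1]^k$ by
\[
  \Scal(X)(\alpha):=\sup_W\Big\{H(X|W)-\sum_{i=1}^k(1-\alpha_i)H(X_i|W)\Big\},
\]
where $W$ runs over the finite-valued variables jointly distributed with $X$. For $k=2$ this is the invariant of Matveev and Romashchenko~\cite{MR26}, which is dual to the extension profile of the pair.

The support $\Esf\subset\Xsf_1\times\dots\times\Xsf_k$ of $X$ is a $k$-partite hypergraph. A function $K$ on $\Esf$ defines a multilinear form, whose norm we denote by
\[
  \|K\|_\alpha:=\sup\Big\{\Big|\sum_{e\in\Esf}K(e)\prod_{i}f_i(e_i)\Big| : \|f_i\|_{p_i}\leq1\Big\},
  \qquad \frac1{p_i}=1-\alpha_i.
\]
The \emph{incidence form} is $M:=\one_\Esf$. We set
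\[
  \Lcal(X)(\alpha):=\log\|M\|_\alpha,
  \qquad
  \Delta(X):=\sup_\alpha\big|\Lcal(X)(\alpha)-\Scal(X)(\alpha)\big|,
\]
and call $\Delta(X)$ the \emph{defect} of $X$. Let $\aut(X)$ be the group of $k$-tuples of permutations of the alphabets that preserve the distribution of $X$. The tuple is \emph{homogeneous} if this group is transitive on $\Esf$. In that case the distribution is uniform on $\Esf$.

The main theorem of~\cite{Mat26} states that homogeneous pairs have zero defect. Other pairs are reached there only through a limit over many independent copies. For homogeneous tuples, the case where both $\sum\alpha_i>1$ and $\sum(1-\alpha_i)>1$ is left open, see~\cite[Section~5]{Mat26}.

We treat a single copy of an arbitrary tuple. For an extending variable $Z$, write $\Scal(X|Z)$, $\Lcal(X|Z)$ and $\Delta(X|Z)$ for the averages of the corresponding quantities of the conditional tuples $(X|z)$. Thus
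\[
  \Lcal(X|Z)(\alpha)=\sum_z \Pr[Z=z]\cdot\log\|M_z\|_\alpha,
\]
where $M_z$ is the incidence form of the support of $(X|z)$. We call $Z$ a \emph{partition} if it is a function of $X$. Our main results are the next two theorems.

\begin{theoremA}\label{p:main}
  Let $X$ be a $k$-tuple of finite-valued random variables with $H(X)\leq h$, where $h\geq2$. Let $r$ be the number of orbits of $\aut(X)$ on the support, and put
  \[
    \varepsilon:=\min\big\{\log r,\;C_k\,h^{k/(k+2)}\big\},
  \]
  where $C_k$ is a suitable constant depending only on $k$. Then there is a partition $Z$ such that $H(Z)+\Delta(X|Z)\leq\varepsilon$ and
  \[
    \big|\Scal(X)(\alpha)-\Lcal(X|Z)(\alpha)\big|\leq\varepsilon
    \qquad\text{for all }\alpha\in[0,1]^k.
  \]
\end{theoremA}

The case $k=2$, $r=1$ is Matveev's theorem, and the case $k\geq3$, $r=1$ answers his question. For an arbitrary pair the error is $O(\sqrt h)$, whatever the sizes of the alphabets. This order cannot be improved.

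\begin{theoremA}\label{p:sharp}
  Let $c_0=10^{-6}$, $h\geq4\cdot10^6$ and $1\leq t\leq\sqrt h$. There is a pair $(X,Y)$, uniformly supported on a regular bipartite graph and with $h/2\leq H(XY)\leq h$, such that every extending variable $Z$ satisfies
  \[
    I(XY:Z)\geq c_0t
    \qquad\text{or}\qquad
    \sup_\alpha\big(\Lcal(X,Y|Z)-\Scal(X,Y)\big)(\alpha)\geq c_0\frac ht.
  \]
  In the second case also $\Delta(X,Y|Z)\geq c_0h/t$. If $t=\sqrt h$, then every partition $Z$, with any number of parts, satisfies
  \[
    \sup_\alpha\big|\Scal(X,Y)(\alpha)-\Lcal(X,Y|Z)(\alpha)\big|\geq c_0\sqrt h.
  \]
\end{theoremA}

Theorem~\ref{p:tradeoff} below matches this bound, up to constants, in the whole range $1\leq t\leq\sqrt h$: conditioning a pair on $O(t)$ suitable bits reduces its defect to $O(h/t)$. Taking $t=1$ and constant $Z$ in Theorem~\ref{p:sharp} shows that the defect of a regular graph can be proportional to its entropy. So the homogeneity assumed in~\cite[Theorem~A]{Mat26} cannot be relaxed to biregularity, which is the hypothesis named in the abstract of that article.

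Both proofs start from an exact formula in which the incidence form is replaced by a weighted one.

\begin{theoremA}\label{p:weights}
  For every tuple $X$ of finite-valued random variables and every $\alpha\in[0,1]^k$,
  \[
    \Scal(X)(\alpha)=\min_{K:\Esf\to(0,\infty)}\big\{\log\|K\|_\alpha-\Ebb\log K(X)\big\}.
  \]
  The minimizer is unique up to a scalar factor. If $X$ is homogeneous, then $M$ is a minimizer, so that $\Scal(X)=\Lcal(X)$.
\end{theoremA}

Theorem~\ref{p:weights} is a short consequence of known ideas. These are the duality between norms and entropies of Carlen and Cordero-Erausquin~\cite{CC09}, and the description of auxiliary variables by concave envelopes, as in~\cite{AGKN13}. The theorem expresses the shape as the entropy of a convex corner in the sense of~\cite{CKLMS90}.

Besides~\cite{Mat26}, the results closest to Theorem~\ref{p:main} concern many copies of a fixed source. Liu, Courtade, Cuff and Verd\'u~\cite{LCCV16} obtain a quantity equivalent to the shape as the growth rate of smoothed Brascamp--Lieb constants. Yu, Anantharam and Chen~\cite{YAC21} relate the Gray--Wyner region to the densest subgraphs of type graphs, with errors that depend on the alphabets. For arbitrary finite sets, Alon, Newman, Shen, Tardos and Vereshchagin~\cite{ANSTV07} find partitions into polylogarithmically many almost regular parts. Theorem~\ref{p:sharp} shows that parts with small defect can be much more expensive than almost regular parts.

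Section~\ref{s:prelim} collects the tools, and Section~\ref{s:weights} proves Theorem~\ref{p:weights}. In Section~\ref{s:upper} we attach a convex function to each edge and prove Theorem~\ref{p:main} by grouping the edges whose functions are close. In Section~\ref{s:cuts} we construct homogeneous graphs whose norms are governed by a cut problem, and in Section~\ref{s:lower} we use them to prove Theorem~\ref{p:sharp}. Section~\ref{s:remarks} contains two remarks.

\section{Notation and recollections}
\label{s:prelim}
\subsection{Notation}
Logarithms and entropies are to base $2$. The distribution of $X$ is denoted by $P$, and elements of $\Esf$ are called edges. For a distribution $\mu$ on $\Esf$ with marginals $\mu_i$, put
\[
  F_\alpha(\mu):=H(\mu)-\sum_i(1-\alpha_i)H(\mu_i).
\]
An extension of $X$ amounts to a finite convex decomposition of $P$, so
\begin{equation}\label{eq:envelope}
  \Scal(X)(\alpha)=\sup\Big\{\sum_w\lambda_wF_\alpha(\mu^w) : P=\sum_w\lambda_w\mu^w\Big\}.
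\end{equation}
The shape is non-decreasing in each $\alpha_i$. The norm $\|K\|_\alpha$ is monotone on non-negative functions $K$, and it is unchanged when $K$ is extended by zero. The indicator of a single edge has norm one.

\subsection{Duality and conditioning}
The first lemma is the finite case of the duality in~\cite{CC09}. For pairs, the second follows from the link inequalities of~\cite{Mat26}. We include the short proofs.

\begin{lemma}\label{p:duality}
  For every non-zero $K:\Esf\to[0,\infty)$,
  \[
    \log\|K\|_\alpha=\max_\mu\{F_\alpha(\mu)+\Ebb_\mu\log K\},
  \]
  where $\mu$ runs over the distributions on $\{K>0\}$.
\end{lemma}
\begin{proof}
  In the definition of the norm it suffices to take $f_i=\nu_i^{1-\alpha_i}$, where $\nu_i$ is a strictly positive distribution on $\Xsf_i$. The Gibbs variational principle gives
  \[
    \log\sum_eK(e)\prod_i\nu_i(e_i)^{1-\alpha_i}
    =\max_\mu\Big\{H(\mu)+\Ebb_\mu\log K+\sum_i(1-\alpha_i)\Ebb_{\mu_i}\log\nu_i\Big\}.
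  \]
  Take the supremum over the $\nu_i$ and use $\sup_{\nu_i}\Ebb_{\mu_i}\log\nu_i=-H(\mu_i)$.
\end{proof}

\begin{lemma}\label{p:link}
  Every extending variable $Z$ satisfies
  \[
    \Scal(X|Z)\leq\Scal(X)\leq\Scal(X|Z)+H(Z).
  \]
\end{lemma}
\begin{proof}
  The function $\Scal(X|Z)$ is obtained by restricting the supremum that defines $\Scal(X)$ to variables of the form $ZW$. This gives the first inequality. For the second, couple any given $W$ with $(X,Z)$ and use $H(X|W)\leq H(X|ZW)+H(Z)$ and $H(X_i|W)\geq H(X_i|ZW)$.
\end{proof}

By~\eqref{eq:envelope} and Lemma~\ref{p:duality}, we have $\Scal\leq\Lcal$ for every tuple. Together with Lemma~\ref{p:link} this gives, on the whole cube,
\begin{equation}\label{eq:sandwich}
  -H(Z)\leq\Lcal(X|Z)-\Scal(X)\leq\Delta(X|Z).
\end{equation}

\subsection{Two entropy bounds}
Geometric distributions maximize entropy for a given mean. Hence a random variable $J$ with non-negative integer values satisfies
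\begin{equation}\label{eq:geometric}
  H(J)\leq\log(1+\Ebb J)+2.
\end{equation}
We also use Bronshtein's bound on the metric entropy of convex functions~\cite{Bro76}, see also~\cite{GS13}.

\begin{theorem}[Bronshtein]\label{p:bronshtein}
  Let $\mathcal C_k$ be the set of convex functions $[0,1]^k\to[0,1]$ that are $1$-Lipschitz for the $\ell^1$-norm. There is a constant $B_k$ such that, for every $\delta\in(0,1]$, the set $\mathcal C_k$ splits into at most $2^{B_k\delta^{-k/2}}$ classes of diameter at most $\delta$ in the supremum norm.
\end{theorem}

\section{Optimal weights}
\label{s:weights}
\subsection{Proof of Theorem~\ref{p:weights}}
Let $K>0$. By Lemma~\ref{p:duality}, each term of a decomposition in~\eqref{eq:envelope} satisfies $F_\alpha(\mu^w)\leq\log\|K\|_\alpha-\Ebb_{\mu^w}\log K$. Averaging over $w$ gives
\[
  \Scal(X)(\alpha)\leq\log\|K\|_\alpha-\Ebb_P\log K.
\]

The right-hand side of~\eqref{eq:envelope}, as a function of the distribution, is a finite concave majorant of $F_\alpha$ on the simplex of distributions on $\Esf$. Since $P$ lies in the relative interior of the simplex, this majorant has a supporting affine function at $P$. So there is $\ell:\Esf\to\mathbb R$ with
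\[
  \Ebb_P\ell=\Scal(X)(\alpha)
  \qquad\text{and}\qquad
  \Ebb_\mu\ell\geq F_\alpha(\mu)\quad\text{for all }\mu.
\]
For $K=2^{-\ell}$, Lemma~\ref{p:duality} gives $\log\|K\|_\alpha\leq0$. Hence this $K$ attains equality.

A minimizer of norm one maximizes the strictly concave function $\Ebb_P\log K$ on the convex set $\{K>0:\|K\|_\alpha\leq1\}$. It is therefore unique, and so invariant under $\aut(X)$. If $X$ is homogeneous, it is constant on $\Esf$. \qed

\subsection{Properties of the minimizer}
Write the minimizer of norm one as $K_\alpha=2^{-\ell_\alpha}$, so that $\Ebb_P\ell_\alpha=\Scal(X)(\alpha)$. For non-empty $\Asf\subset\Esf$, let $(X|\Asf)$ be the tuple conditioned on $X\in\Asf$.

\begin{proposition}\label{p:optimal}
  For all $\alpha\in[0,1]^k$ the following hold.
  \begin{enumerate}
  \item[(i)] $\Ebb_P[K\cdot2^{\ell_\alpha}]\leq\|K\|_\alpha$ for every $K:\Esf\to[0,\infty)$.
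  \item[(ii)] $0\leq\ell_\alpha(e)\leq-\log P(e)$ for every edge $e$.
  \item[(iii)] $\Ebb_P[\ell_\alpha|\Asf]\leq\Scal(X|\Asf)(\alpha)-\log P(\Asf)$ for every non-empty $\Asf\subset\Esf$.
  \end{enumerate}
\end{proposition}

\subsubsection*{Proof of Proposition~\ref{p:optimal}}
For $\lambda>0$, comparison of the minimizer with $K_\alpha+\lambda K$ gives
\[
  \Ebb_P\log(1+\lambda K/K_\alpha)\leq\log\|K_\alpha+\lambda K\|_\alpha\leq\log(1+\lambda\|K\|_\alpha).
\]
Dividing by $\lambda$ and letting $\lambda\to0$ proves (i).

The lower bound in (ii) holds because $K_\alpha(e)\leq\|K_\alpha\|_\alpha=1$. The upper bound is (i) for $K=\one_{\{e\}}$.

For (iii), apply (i) to the minimizer $K$ of norm one for $(X|\Asf)$, extended by zero. By Jensen's inequality,
\[
  0\geq\log P(\Asf)+\log\Ebb_P[K2^{\ell_\alpha}|\Asf]
  \geq\log P(\Asf)-\Scal(X|\Asf)(\alpha)+\Ebb_P[\ell_\alpha|\Asf].
\]
This proves (iii). \qed

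\section{Partitions with small defect}
\label{s:upper}
\subsection{The shape of an edge}
Assume $H(X)\leq h$ and $h\geq2$. Put $N:=\lceil h\rceil$ and let $\Gamma:=\{0,\frac1N,\dots,1\}^k$. For an edge $e$ define
\[
  j(e):=\Big\lfloor\frac{-\log P(e)}N\Big\rfloor,
  \qquad
  R(e):=N\,(j(e)+1).
\]
Then $\Ebb j(X)\leq1$. Using~\eqref{eq:geometric}, we get
\begin{equation}\label{eq:levels}
  \Ebb R(X)\leq2N,\qquad H(R(X))\leq3.
\end{equation}
Since $P(e)>2^{-R(e)}$, at most $2^R$ edges have a given value $R(e)=R$.

Call an affine function $g$ on $[0,1]^k$ \emph{admissible for $e$} if its gradient lies in $[0,R(e)]^k$ and $g(\gamma)\leq\ell_\gamma(e)$ for all $\gamma\in\Gamma$. The \emph{shape of the edge} $e$ is
\[
  s_e(\alpha):=\sup\{g(\alpha): g\text{ is admissible for }e\}.
\]
By Proposition~\ref{p:optimal}(ii), the zero function is admissible, and every admissible function is at most $R(e)$ at the vertices of the cube, hence everywhere on it. Therefore
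\begin{equation}\label{eq:edge-shape}
  s_e/R(e)\in\mathcal C_k
  \qquad\text{and}\qquad
  s_e(\gamma)\leq\ell_\gamma(e)\quad\text{for }\gamma\in\Gamma.
\end{equation}
Although $s_e$ is only a minorant of $\gamma\mapsto\ell_\gamma(e)$, it still bounds incidence norms from above.

\begin{proposition}\label{p:edge-bound}
  Let $\Asf\subset\Esf$ be non-empty, with $R(e)=R$ for all $e\in\Asf$. Then for all $\alpha\in[0,1]^k$,
  \[
    \log\|\one_\Asf\|_\alpha\leq\max_{e\in\Asf}s_e(\alpha)+k\big(2\log(1+R)+3\big).
  \]
\end{proposition}

\subsubsection*{Proof of Proposition~\ref{p:edge-bound}}
For non-empty $\Bsf\subset\Asf$ with projections $\Bsf_i\subset\Xsf_i$, consider the affine function
\[
  g_\Bsf(\gamma):=\log|\Bsf|-\sum_i(1-\gamma_i)\log|\Bsf_i|.
\]
Its gradient lies in $[0,R]^k$, because $|\Asf|\leq2^R$.

\paragraph{Step 1.} We find a set $\Bsf$ that almost realizes the norm. By Lemma~\ref{p:duality}, there is a random element $U$ of $\Asf$ whose distribution $\mu$ satisfies $F_\alpha(\mu)=\log\|\one_\Asf\|_\alpha$. Let
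\[
  J_i:=\lfloor-\log\mu_i(U_i)\rfloor,\qquad J:=(J_1,\dots,J_k),
\]
and let $\Bsf^J$ be the support of $U$ given $J$. As $\Ebb J_i\leq H(U_i)\leq R$, inequality~\eqref{eq:geometric} gives
\[
  \Ebb\log|\Bsf^J|\geq H(U)-H(J)\geq H(U)-k(\log(1+R)+2).
\]
Every point of $\Bsf^J_i$ has $\mu_i$-mass greater than $2^{-J_i-1}$. Hence
\[
  \Ebb\log|\Bsf_i^J|\leq\Ebb J_i+1\leq H(U_i)+1.
\]
So for some value of $J$ the set $\Bsf=\Bsf^J$ satisfies
\begin{equation}\label{eq:flat}
  g_\Bsf(\alpha)\geq\log\|\one_\Asf\|_\alpha-k(\log(1+R)+3).
\end{equation}

\paragraph{Step 2.} We find an edge for which a shift of $g_\Bsf$ is admissible. Testing the form $K_\gamma$ on the indicators of the sets $\Bsf_i$ gives $\sum_{e\in\Bsf}K_\gamma(e)\leq\prod_i|\Bsf_i|^{1-\gamma_i}$. Equivalently,
\[
  \frac1{|\Bsf|}\sum_{e\in\Bsf}2^{g_\Bsf(\gamma)-\ell_\gamma(e)}\leq1.
\]
Summing over $\gamma\in\Gamma$, we find one edge $e\in\Bsf$ with $\sum_{\gamma\in\Gamma}2^{g_\Bsf(\gamma)-\ell_\gamma(e)}\leq|\Gamma|$. The function $g_\Bsf-\log|\Gamma|$ is admissible for this edge. Since $|\Gamma|=(1+N)^k\leq(1+R)^k$, we obtain
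\[
  s_e(\alpha)\geq g_\Bsf(\alpha)-k\log(1+R).
\]
Together with~\eqref{eq:flat} this proves the proposition. \qed

\subsection{Trading entropy for defect}
\begin{theorem}\label{p:tradeoff}
  Let $X$ be a $k$-tuple with $H(X)\leq h$, where $h\geq2$. For every $t\geq1$ there is a partition $Z$ with
  \[
    H(Z)\leq C'_k\,t
    \qquad\text{and}\qquad
    \Delta(X|Z)\leq C'_k\big(h\,t^{-2/k}+t\big),
  \]
  where $C'_k$ depends only on $k$.
\end{theorem}

\subsubsection*{Proof of Theorem~\ref{p:tradeoff}}
Apply Theorem~\ref{p:bronshtein} with $\delta=t^{-2/k}$. Let $Z(e)$ consist of the number $R(e)$ and the class containing $s_e/R(e)$. By~\eqref{eq:levels}, we have $H(Z)\leq3+B_kt$.

Let $\Asf$ be a part, and let $R$ be the common value of $R(e)$ on it. Given $\alpha$, round its coordinates down to obtain $\gamma\in\Gamma$ with $\|\alpha-\gamma\|_1\leq k/N$. The shapes of any two edges of $\Asf$ differ by at most $\delta R$. Thus, by Proposition~\ref{p:edge-bound} and~\eqref{eq:edge-shape}, \emph{every} $e\in\Asf$ satisfies
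\[
  \log\|\one_\Asf\|_\alpha\leq\ell_\gamma(e)+q(R),
  \qquad
  q(R):=\delta R+\frac{kR}N+k\big(2\log(1+R)+3\big).
\]
Average over $e$ with respect to $P(\cdot|\Asf)$. Proposition~\ref{p:optimal}(iii) at $\gamma$ and monotonicity of the shape give
\[
  \log\|\one_\Asf\|_\alpha\leq\Scal(X|\Asf)(\alpha)-\log P(\Asf)+q(R).
\]
Hence $\Delta(X|\Asf)\leq-\log P(\Asf)+q(R)$. The function $q$ is increasing and concave, so averaging over the parts and using~\eqref{eq:levels} yields
\[
  \Delta(X|Z)\leq H(Z)+q(2N)=O_k\big(t+h\,t^{-2/k}+\log h\big).
\]
The last term can be absorbed, because $t+h\,t^{-2/k}\geq h^{k/(k+2)}$. \qed

\subsection{Proof of Theorem~\ref{p:main}}
The partition into orbits of $\aut(X)$ has entropy at most $\log r$. All its conditional tuples are homogeneous, so they have zero defect by Theorem~\ref{p:weights}. The partition given by Theorem~\ref{p:tradeoff} for $t=h^{k/(k+2)}$ satisfies
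\[
  H(Z)+\Delta(X|Z)\leq3C'_k\,h^{k/(k+2)}.
\]
Put $C_k:=3C'_k$, take the better of the two partitions, and apply~\eqref{eq:sandwich}. \qed

\section{Homogeneous graphs associated to cut problems}
\label{s:cuts}
For pairs, the proof above used that there are $2^{O(1/\delta)}$ normalized edge shapes at resolution $\delta$. We now construct $2^{\Omega(1/\delta)}$ homogeneous graphs whose normalized shapes can be told apart at this resolution.

Let $\Fbb$ be the field with $2^n$ elements. For each integer $0\leq c\leq n$, fix a surjective $\Fbb_2$-linear map $\pi_c:\Fbb\to\Fbb_2^c$.

\subsection{One bilinear constraint}
The next lemma is an entropic form of the Hadamard matrix estimate familiar from two-source extractors~\cite{CG88}. It is close to the spectral bound on shapes in~\cite{MR26}, but we need a constant error term.

\begin{lemma}\label{p:block}
  Let $U=(a,\xi)$ and $V=(b,\eta)$ be random elements of $\Fbb\times\Fbb_2^c$ such that $\xi+\eta=\pi_c(ab)$. Then for every extending variable $W$,
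  \[
    I(U:V|W)\geq\frac cn\big(H(U|VW)+H(V|UW)-n\big)-3.
  \]
\end{lemma}

\subsubsection*{Proof of Lemma~\ref{p:block}}
By averaging over $W$, it suffices to treat constant $W$. The incidence matrix of the relation $\xi+\eta=\pi_c(ab)$ is
\[
  M=\sum_\chi T_\chi\otimes\Pi_\chi,
  \qquad
  T_\chi(a,b):=\chi(\pi_c(ab)),
  \quad
  \Pi_\chi(\xi,\eta):=2^{-c}\chi(\xi)\chi(\eta),
\]
where $\chi$ runs over the characters of $\Fbb_2^c$. The $\Pi_\chi$ are orthogonal projections with mutually orthogonal ranges. For non-trivial $\chi$ we have $T_\chi T_\chi^{\top}=2^n\,\mathrm{Id}$.

Write $M=M_0+M_1$, where $M_0$ is the term of the trivial character. All entries of $M_0$ equal $2^{-c}$. Hence $\|M_1\|_{1\to\infty}\leq1$ and $\|M_1\|_{2\to2}\leq2^{n/2}$.

Put $\theta:=c/(n+2c)\leq1/3$. The Riesz--Thorin theorem gives $\|M_1\|_{(\theta,\theta)}\leq2^{\theta n}$. Direct calculation gives
\[
  \|M_0\|_{(\theta,\theta)}=2^{-c+2\theta(n+c)}=2^{\theta n}.
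\]
So $\log\|M\|_{(\theta,\theta)}\leq\theta n+1$. Applying Lemma~\ref{p:duality} to the distribution of $(U,V)$, we get
\[
  \theta\big(H(U|V)+H(V|U)\big)-(1-2\theta)I(U:V)\leq\theta n+1.
\]
Divide by $1-2\theta\geq1/3$ and use $\theta/(1-2\theta)=c/n$. \qed

\subsection{A matrix of constraints}
Let $\Isf$ be a finite ordered set, and let $c=(c_{ij})_{i,j\in\Isf}$ be a matrix of integers in $[0,n]$. Define a bipartite graph $\Gsf(c)$ whose two parts are copies of $\Fbb^\Isf\times\prod_{i,j}\Fbb_2^{c_{ij}}$. A left vertex $(a,\xi)$ is adjacent to a right vertex $(b,\eta)$ if
\[
  \xi+\eta=\langle a,b\rangle,
  \qquad\text{where}\qquad
  \langle a,b\rangle:=\big(\pi_{c_{ij}}(a_ib_j)\big)_{i,j\in\Isf}.
\]
The graph is regular of degree $2^{n|\Isf|}$, and its edges are parametrized by the triples $(a,b,\xi)$. The maps
\begin{align*}
  (a,\xi;b,\eta)&\mapsto(a+a^0,\xi;\;b,\eta+\langle a^0,b\rangle),\\
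  (a,\xi;b,\eta)&\mapsto(a,\xi+\langle a,b^0\rangle;\;b+b^0,\eta),\\
  (a,\xi;b,\eta)&\mapsto(a,\xi+\xi^0;\;b,\eta+\xi^0)
\end{align*}
are automorphisms, and they generate a group transitive on edges. So the pair uniformly supported on $\Gsf(c)$ is homogeneous.

For $S,T\subset\Isf$ write $c(S,T):=\sum_{i\in S,\,j\in T}c_{ij}$, and put
\[
  \Psi_c(\sigma,\tau):=\max_{S,T\subset\Isf}\big\{\sigma n|S|+\tau n|T|-c(S,T)\big\}.
\]

\begin{proposition}\label{p:cut}
  Let $\sigma,\tau\geq0$, $\kappa:=1/(1+\sigma+\tau)$ and $\alpha:=(\kappa\sigma,\kappa\tau)$. The incidence form $M$ of $\Gsf(c)$ satisfies
  \[
    \kappa\,\Psi_c(\sigma,\tau)\leq\log\|M\|_\alpha\leq\kappa\big(\Psi_c(\sigma,\tau)+3|\Isf|^2\big).
  \]
\end{proposition}

\subsubsection*{Proof of Proposition~\ref{p:cut}}
By Lemma~\ref{p:duality}, the number $\kappa^{-1}\log\|M\|_\alpha$ is the maximum of
\begin{equation}\label{eq:objective}
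  \sigma H(X|Y)+\tau H(Y|X)-I(X:Y)
\end{equation}
over all random edges $(X,Y)$ of $\Gsf(c)$.

\paragraph{Lower bound.} Let the coordinates $a_i$ for $i\in S$, $b_j$ for $j\in T$, and $\xi_{ij}$ for $(i,j)\in S\times T$ be independent and uniform. Set the other coordinates of $a,b,\xi$ to zero. Then $H(X|Y)=n|S|$, $H(Y|X)=n|T|$ and $I(X:Y)=c(S,T)$.

\paragraph{Upper bound.} Take any random edge and split its endpoints into the blocks
\[
  X_i:=\big(a_i,(\xi_{ij})_{j\in\Isf}\big),
  \qquad
  Y_j:=\big(b_j,(\eta_{ij})_{i\in\Isf}\big).
\]
The block $X_i$ is determined by $a_i$ and $Y$, and symmetrically for $Y_j$. Hence the numbers
\[
  x_i:=\tfrac1nH(a_i|YX_{<i}),\qquad y_j:=\tfrac1nH(b_j|XY_{<j})
\]
lie in $[0,1]$ and satisfy $H(X|Y)=n\sum x_i$ and $H(Y|X)=n\sum y_j$.

Apply Lemma~\ref{p:block} with $U=(a_i,\xi_{ij})$, $V=(b_j,\eta_{ij})$ and $W=X_{<i}Y_{<j}$. Since $VW$ is a function of $YX_{<i}$, we have $H(U|VW)\geq nx_i$. Likewise $H(V|UW)\geq ny_j$. Mutual information is also non-negative, so
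\[
  I(X_i:Y_j|X_{<i}Y_{<j})\geq I(U:V|W)\geq c_{ij}(x_i+y_j-1)_+-3.
\]
By the chain rule, the left-hand sides add up to $I(X:Y)$. Thus~\eqref{eq:objective} is at most $3|\Isf|^2$ plus
\begin{equation}\label{eq:relaxation}
  \sigma n\sum_ix_i+\tau n\sum_jy_j-\sum_{i,j}c_{ij}(x_i+y_j-1)_+.
\end{equation}

We finish by the usual threshold rounding for cuts. Let $\zeta$ be uniform on $[0,1]$, and set $S:=\{i:x_i>\zeta\}$ and $T:=\{j:y_j>1-\zeta\}$. The events $i\in S$, $j\in T$ and their intersection have probabilities $x_i$, $y_j$ and $(x_i+y_j-1)_+$. So~\eqref{eq:relaxation} is the expectation of $\sigma n|S|+\tau n|T|-c(S,T)$, which is at most $\Psi_c(\sigma,\tau)$. \qed

\subsection{Encoding a binary array in the norms}
\label{s:encoding}
We choose $c$ so that the optimal sets are initial segments. The idea of a two-parameter family of nested near-extremizers is suggested by the work of Tao and Wright on averages along curves~\cite{TW03}. We use no result from that article.

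Fix integers $m\geq2$ and $d\geq1$, and put
\[
  n:=10dm,\qquad\Isf:=\{i,i',i'':1\leq i\leq m\}.
\]
Let $\omega=(\omega_{uv})_{1\leq u,v\leq m-1}$ be an array of zeros and ones, extended by zero to all other indices. For $1\leq i,j\leq m$ define
\begin{align*}
  c_{ij}&:=d\,(2-\omega_{ij}+\omega_{i-1,j}+\omega_{i,j-1}-\omega_{i-1,j-1})\in[0,4d],\\
  c_{ii'}=c_{ii''}=c_{i'i}=c_{i''i}&:=5d(m+i)\in[0,n].
\end{align*}
All other entries are zero. Denote the resulting graph by $\Gsf_\omega$, its edge set by $\Esf_\omega$, and the $\log$-norm of its incidence form by $L_\omega(\alpha)$. Telescoping gives
\begin{equation}\label{eq:telescope}
  \sum_{j=1}^vc_{ij}=d(2v-\omega_{iv}+\omega_{i-1,v}),
  \qquad
  \sum_{i=1}^u\sum_{j=1}^vc_{ij}=d(2uv-\omega_{uv}).
\end{equation}
In particular, the number of edges does not depend on $\omega$:
\begin{equation}\label{eq:size}
  \log|\Esf_\omega|=6mn+2dm^2+20d\sum_{i=1}^m(m+i)=92dm^2+10dm.
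\end{equation}

\begin{proposition}\label{p:encoding}
  For all $1\leq u,v\leq m-1$ there are $\alpha^{uv}\in[0,1]^2$, $\lambda_{uv}\in\mathbb R$ and $\kappa_{uv}\geq1/6$ such that, for every array $\omega$,
  \[
    0\leq L_\omega(\alpha^{uv})-\lambda_{uv}-\kappa_{uv}\,d\,\omega_{uv}\leq9m^2.
  \]
\end{proposition}

\subsubsection*{Proof of Proposition~\ref{p:encoding}}
Define $\sigma$ and $\tau$ by
\[
  \sigma n=5d(2m+2u+1)+2dv,\qquad\tau n=5d(2m+2v+1)+2du.
\]
Then $1\leq\sigma,\tau\leq2.2$, so $\kappa_{uv}:=1/(1+\sigma+\tau)$ lies in $[1/6,1/3]$. Put $\alpha^{uv}:=(\kappa_{uv}\sigma,\kappa_{uv}\tau)$. As $|\Isf|=3m$, by Proposition~\ref{p:cut} it suffices to show that $\Psi_c(\sigma,\tau)-d\omega_{uv}$ does not depend on $\omega$.

Adding an index $i'$ or $i''$ to $S$ or to $T$ gains at least $n$ and costs at most $n$. So we may assume that both sets contain all these indices. Then $\Psi_c(\sigma,\tau)$ equals $2mn(\sigma+\tau)$ plus the maximum, over $S,T\subset\{1,\dots,m\}$, of
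\[
  \Theta(S,T):=\sum_{i\in S}\big(\sigma n-10d(m+i)\big)+\sum_{j\in T}\big(\tau n-10d(m+j)\big)-c(S,T).
\]

We claim that $S_0:=\{1,\dots,u\}$ and $T_0:=\{1,\dots,v\}$ attain the maximum. Put $\phi:=\one_S-\one_{S_0}$ and $\psi:=\one_T-\one_{T_0}$. By~\eqref{eq:telescope} and its analogue for columns,
\[
  \Theta(S,T)-\Theta(S_0,T_0)=\sum_i\phi_if_i+\sum_j\psi_jg_j-\sum_{i,j}c_{ij}\phi_i\psi_j,
\]
where
\begin{align*}
  f_i&=5d(2u+1-2i)+d(\omega_{iv}-\omega_{i-1,v}),\\
  g_j&=5d(2v+1-2j)+d(\omega_{uj}-\omega_{u,j-1}).
\end{align*}
If $\phi_i\neq0$, then its sign is opposite to that of the odd integer $2u+1-2i$. Hence $\phi_if_i\leq-4d\,|2u+1-2i|$.

Let $A$ and $B$ be the numbers of non-zero entries of $\phi$ and $\psi$. The absolute values of $A$ distinct odd integers add up to at least the sum of the first $A$ terms of $1,1,3,3,\dots$, which is at least $A^2/2$. Thus $\sum\phi_if_i\leq-2dA^2$, and likewise $\sum\psi_jg_j\leq-2dB^2$. Since $0\leq c_{ij}\leq4d$, we obtain
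\[
  \Theta(S,T)-\Theta(S_0,T_0)\leq-2dA^2-2dB^2+4dAB\leq0.
\]
This proves the claim. By~\eqref{eq:telescope}, the value $\Theta(S_0,T_0)$ is $d\omega_{uv}$ plus a number independent of $\omega$. \qed

\section{Optimality of the error term for pairs}
\label{s:lower}
\subsection{Recovering the array}
Let $(X,Y)$ be a uniformly random edge of the disjoint union of the graphs $\Gsf_\omega$ over all $2^{(m-1)^2}$ arrays. This union is a regular bipartite graph. Let $\Omega$ be the array for which $(X,Y)\in\Esf_\Omega$. By~\eqref{eq:size}, the entries of $\Omega$ are independent fair bits, and
\begin{equation}\label{eq:total}
  92dm^2\leq H(XY)\leq100dm^2.
\end{equation}

\begin{proposition}\label{p:decode}
  Let $d\geq2400m^2$. Suppose that an extending variable $Z$ satisfies $\Lcal(X,Y|Z)\leq\Scal(X,Y)+d/200$ on $[0,1]^2$. Then $I(XY:Z)\geq m^2/10$.
\end{proposition}

\subsubsection*{Proof of Proposition~\ref{p:decode}}
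We may assume that $I(XY:Z)\leq m^2$. Let $\Esf^z$ be the support of $(X,Y|z)$. Fix $u,v$, and evaluate all shapes and norms at $\alpha^{uv}$. Put
\[
  L^z:=\log\|\one_{\Esf^z}\|_{\alpha^{uv}},\qquad D:=L^Z-L_\Omega.
\]

\paragraph{Step 1.} We bound the mean of $D$. By~\eqref{eq:sandwich}, applied to the partition $\Omega$, we have $\Scal(X,Y)\leq\Ebb L_\Omega+m^2$. The hypothesis therefore gives
\[
  \Ebb D\leq d/200+m^2.
\]

\paragraph{Step 2.} We bound the negative part of $D$. For values $(z,\omega)$ of positive probability, put
\[
  \rho(z,\omega):=\log|\Esf_\omega|-\log|\Esf_\omega\cap\Esf^z|\geq0.
\]
The pair uniformly supported on $\Gsf_\omega$ is homogeneous, so its function $\ell_\alpha$ is the constant $L_\omega$. Apply Proposition~\ref{p:optimal}(i) to this pair and the indicator of $\Esf_\omega\cap\Esf^z$. With monotonicity of the norm, this gives $L^z\geq L_\omega-\rho(z,\omega)$. Since $\Omega$ is a function of $XY$,
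\[
  \Ebb(-D)_+\leq\Ebb\rho(Z,\Omega)\leq H(XY|\Omega)-H(XY|\Omega Z)\leq I(XY:Z)\leq m^2.
\]

\paragraph{Step 3.} We estimate $\Omega_{uv}$ from $Z$. The first two steps give
\[
  \Ebb|D|=\Ebb D+2\,\Ebb(-D)_+\leq d/200+3m^2.
\]
By Proposition~\ref{p:encoding},
\[
  \Ebb\big|L^Z-\lambda_{uv}-\kappa_{uv}d\,\Omega_{uv}\big|\leq d/200+12m^2\leq d/100.
\]
Guess that $\Omega_{uv}=1$ exactly when $L^Z\geq\lambda_{uv}+\kappa_{uv}d/2$. If the guess is wrong, the absolute value above is at least $d/12$. By Markov's inequality this has probability at most $0.12$. The binary entropy of $0.12$ is less than $0.6$, so Fano's inequality gives $H(\Omega_{uv}|Z)\leq0.6$.

This holds for all $u,v$. Therefore
\[
  I(XY:Z)\geq I(\Omega:Z)\geq(m-1)^2-\sum_{u,v}H(\Omega_{uv}|Z)\geq0.4\,(m-1)^2\geq\frac{m^2}{10},
\]
as required. \qed

\subsection{Proof of Theorem~\ref{p:sharp}}
Use the pair above with
\[
  m:=\max\big\{2,\lfloor\sqrt t/25\rfloor\big\},
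  \qquad
  d:=\Big\lfloor\frac h{100m^2}\Big\rfloor.
\]
Then $t/2500\leq m^2\leq4t$. The assumptions $t\leq\sqrt h$ and $h\geq4\cdot10^6$ give $240000\,m^4\leq h$. Hence $d\geq2400m^2$, and in particular $d\geq0.9\,h/(100m^2)$. By~\eqref{eq:total}, we have $h/2\leq H(XY)\leq h$. Moreover,
\[
  \frac{m^2}{10}\geq\frac t{25000}\geq c_0t,
  \qquad
  \frac d{200}\geq\frac{0.9\,h}{80000\,t}\geq c_0\frac ht.
\]
The alternative in the theorem now follows from Proposition~\ref{p:decode}. The bound on $\Delta(X,Y|Z)$ follows from~\eqref{eq:sandwich}.

Finally, let $t=\sqrt h$ and let $Z$ be a partition. In the second case of the alternative there is nothing left to prove. In the first case, $H(Z)\geq c_0\sqrt h$. The conditional distributions are uniform on the parts $\Esf^z$, so
\[
  \Scal(X,Y)(1,1)-\Lcal(X,Y|Z)(1,1)=H(XY)-\Ebb\log|\Esf^Z|=H(Z)\geq c_0\sqrt h.
\]
This completes the proof. \qed

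\section{Remarks on the error term}
\label{s:remarks}
\subsection{A single exponent}
The error $\sqrt h$ comes from using one partition for all exponents. If $\alpha$ is fixed in advance, take $Z:=\lfloor\ell_\alpha(X)\rfloor$. Then $\Ebb Z\leq\Scal(X)(\alpha)\leq h$, and $M_z\leq2^{z+1}K_\alpha$ pointwise. Together with~\eqref{eq:geometric} and~\eqref{eq:sandwich}, this gives
\[
  -\log(1+h)-2\leq\Lcal(X|Z)(\alpha)-\Scal(X)(\alpha)\leq1.
\]

\subsection{Longer tuples}
Adjoining constant variables to the pairs of Theorem~\ref{p:sharp} shows that the error in Theorem~\ref{p:main} must be at least of order $\sqrt h$ in the worst case, for every $k$. For $k\geq3$ we have not determined whether the exponent $k/(k+2)$ is optimal.

\end{document}
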